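# A Duality-Free Derivation of the Minimax Matrix-MSE Estimator for Commuting Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the unknown signal in a linear regression model lies in an ellipsoid, there are biased linear estimators whose mean-squared error (MSE) is no larger than that of least squares (LS) under every weighting of the errors. Eldar's minimax matrix-MSE estimator is the one among them with the smallest worst-case MSE. For the case in which the matrix defining the ellipsoid commutes with the LS covariance, Eldar determined this estimator up to a scalar threshold, by solving a Lagrange dual problem through a case analysis. We prove the same theorem, under the same assumptions, using the Cauchy–Schwarz inequality and the derivative of one function of a single variable. In the same setting we give a finite formula for the threshold, which replaces a bisection search.**

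***Index Terms*—Dominating estimators, linear minimax estimation, MSE matrix, shrinkage.**

## I. Introduction

It has been known since the work of Stein and James [1], [2] that a biased estimator can have a smaller total mean-squared error (MSE) than least squares (LS). If the signal lies in a known ellipsoid, a linear estimator suffices. A standard choice is the minimax trace MSE (MXTM) estimator [3], [4], which minimizes the worst-case total MSE. A gain in the total, however, may conceal a loss in individual components. A survey of biased estimation is given in [5].

To exclude such losses, Eldar [6], [7] minimized the worst-case MSE only over those linear estimators that are at least as good as LS for *every* weighted MSE and every signal in the ellipsoid. The result is the minimax matrix-MSE (MXMM) estimator. The main technical theorem of [6], its Theorem 5, gives this estimator explicitly when the matrix of the ellipsoid commutes with the LS covariance.

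The only proof we know is the one in [6]. It reduces the problem to square matrices by a lemma whose proof is omitted there, and then to diagonal matrices by a symmetry argument. It next passes to a Lagrange dual with $2m$ variables, where $m$ is the signal dimension. An appendix solves the dual by introducing $2m+1$ further multipliers and examining the cases of complementary slackness.

Our proof needs neither the reductions nor the multipliers. Once the worst-case bias of an estimator is fixed, its variance along each eigenvector has two lower bounds, one from the bias and one from domination. A single shrinkage estimator meets the larger bound in all directions at once. Only the bias level remains to be chosen, and the function that defines the threshold in [6] turns out to be minus the derivative of the resulting cost.

Bounding the risk through diagonal entries and then optimizing over the worst-case bias is a classical device for the problem without the domination constraint. As we recall it, this is the route taken by Speckman [8] in spline smoothing. Optimality at a fixed level of bias is also the viewpoint of [9]. Three short facts that we use come from [6]: uniqueness by strict convexity, the scalar equivalence (9), and the Cauchy–Schwarz test for domination. Each is proved again below. Our contribution is to show that the direct method absorbs the matrix constraint, so that the dual analysis can be dropped.

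Section II states the problem, and Section III proves the theorem. Section IV derives the threshold formula and recovers the two results that [6] deduces from the theorem. Section V gives an example. The Appendix, which is not used elsewhere, records the results of [6] that do not require commutativity.

## II. MSE Matrix Domination

Vectors and matrices are complex, and $(\cdot)^*$ is the conjugate transpose. We write $\preceq$ for the positive semidefinite order and $[a]_+$ for $\max\{a,0\}$.

### A. Estimation Problem

We observe $\mathbf y=\mathbf H\mathbf x+\mathbf n$. The known $n\times m$ matrix $\mathbf H$ has rank $m$, and the noise $\mathbf n$ has mean zero and covariance $\mathbf C\succ\mathbf 0$. The deterministic signal belongs to
$$\mathcal T=\{\mathbf x:\mathbf x^*\mathbf T\mathbf x\le L^2\},\qquad \mathbf T\succ\mathbf 0,\quad L>0 .$$
The MSE matrix of the estimate $\hat{\mathbf x}=\mathbf G\mathbf y$ is
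$$\mathbf M(\mathbf G,\mathbf x)=E\{(\hat{\mathbf x}-\mathbf x)(\hat{\mathbf x}-\mathbf x)^*\}=\mathbf B\mathbf x\mathbf x^*\mathbf B^*+\mathbf G\mathbf C\mathbf G^*, \tag{1}$$
where $\mathbf B=\mathbf I-\mathbf G\mathbf H$. The LS estimator is
$$\mathbf G_{\rm LS}=\mathbf Q\mathbf H^*\mathbf C^{-1},\qquad \mathbf Q=(\mathbf H^*\mathbf C^{-1}\mathbf H)^{-1}.$$
It satisfies $\mathbf G_{\rm LS}\mathbf H=\mathbf I$ and $\mathbf G_{\rm LS}\mathbf C\mathbf G_{\rm LS}^*=\mathbf Q$, so its MSE matrix is $\mathbf Q$.

### B. The MXMM Estimator

The MSE with weight $\mathbf W\succeq\mathbf 0$ is $\operatorname{Tr}(\mathbf W\mathbf M)$. Every such weight is a sum of matrices $\mathbf u\mathbf u^*$. Hence $\operatorname{Tr}(\mathbf W\mathbf M)\le\operatorname{Tr}(\mathbf W\mathbf Q)$ for all weights exactly when $\mathbf M\preceq\mathbf Q$, as noted in [10]. The MXMM problem [6, (25)] is
$$\min_{\mathbf G}\ R(\mathbf G)\quad\text{subject to}\quad \mathbf M(\mathbf G,\mathbf x)\preceq\mathbf Q\ \text{ for all }\mathbf x\in\mathcal T, \tag{2}$$
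where $R(\mathbf G)$ is the maximum of $\operatorname{Tr}(\mathbf W\mathbf M(\mathbf G,\mathbf x))$ over $\mathbf x\in\mathcal T$ and $\mathbf 0\preceq\mathbf W\preceq\mathbf I$. We call $\mathbf G$ *feasible* if it satisfies the constraint. Since $\mathbf M\succeq\mathbf 0$, the weight $\mathbf W=\mathbf I$ is a maximizer, and
$$R(\mathbf G)=L^2\beta(\mathbf G)+\operatorname{Tr}(\mathbf G\mathbf C\mathbf G^*),\qquad \beta(\mathbf G)=\frac1{L^2}\max_{\mathbf x\in\mathcal T}\|\mathbf B\mathbf x\|^2 . \tag{3}$$

Problem (2) has at most one solution. Indeed, the feasible set is convex because each $\mathbf u^*\mathbf M(\mathbf G,\mathbf x)\mathbf u$ is convex in $\mathbf G$. The first term of $R$ is convex, and the second is strictly convex.

## III. Commuting Matrices

The following is Theorem 5 of [6].

*Theorem 1:* In the setting of Section II, suppose that
$$\mathbf Q=\mathbf V\operatorname{diag}(\sigma_1,\dots,\sigma_m)\mathbf V^*,\qquad \mathbf T=\mathbf V\operatorname{diag}(\lambda_1,\dots,\lambda_m)\mathbf V^*$$
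with $\mathbf V$ unitary. Define
$$\alpha_i=\left[\frac{L^2-\sigma_i\lambda_i}{L^2+\sigma_i\lambda_i}\right]_+,\qquad d_i(\beta)=\max\left\{\alpha_i,\,1-\sqrt{\beta\lambda_i}\right\}\quad(\beta\ge0), \tag{4}$$
$$\mathcal G(\beta)=\sum_{i:\ 1-\sqrt{\beta\lambda_i}\,\ge\,\alpha_i}\sigma_i\lambda_i\left(\frac1{\sqrt{\beta\lambda_i}}-1\right)-L^2\quad(\beta>0). \tag{5}$$
There is a unique $\beta_0>0$ such that $\mathcal G>0$ on $(0,\beta_0)$ and $\mathcal G<0$ on $(\beta_0,\infty)$. The unique solution of (2) over all $m\times n$ matrices is
$$\mathbf G_0=\mathbf V\operatorname{diag}\big(d_1(\beta_0),\dots,d_m(\beta_0)\big)\mathbf V^*\,\mathbf G_{\rm LS}. \tag{6}$$

*Proof:* We compare $R$ with the scalar function
$$F(\beta)=L^2\beta+\sum_{i=1}^m\sigma_i\,d_i(\beta)^2,\qquad\beta\ge0. \tag{7}$$

*Step 1: $\beta_0$ exists and minimizes $F$.* Put $\tau_i=(1-\alpha_i)/\sqrt{\lambda_i}>0$. The $i$th term of (5) is present exactly for $\beta\le\tau_i^2$. There it is nonnegative and strictly decreasing, and it tends to $\infty$ as $\beta\to0$. Thus $\mathcal G$ decreases strictly from $\infty$ on $(0,\max_i\tau_i^2]$ and equals $-L^2$ afterwards. It therefore changes sign at exactly one point,
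$$\beta_0=\sup\{\beta>0:\mathcal G(\beta)\ge0\}. \tag{8}$$
The function $F$ is continuous on $[0,\infty)$. Differentiating (7) gives $F'(\beta)=-\mathcal G(\beta)$ at every $\beta>0$ other than the points $\tau_i^2$. Hence $\beta_0$ minimizes $F$.

*Step 2: Every feasible $\mathbf G$ has $R(\mathbf G)\ge F(\beta_0)$.* For $r\ge0$,
$$\frac{L^2}{\lambda_i}(1-r)^2+\sigma_ir^2\le\sigma_i\quad\Longleftrightarrow\quad\alpha_i\le r\le1, \tag{9}$$
because the convex quadratic on the left equals $\sigma_i$ at $r=(L^2-\sigma_i\lambda_i)/(L^2+\sigma_i\lambda_i)$ and at $r=1$.

Let $\mathbf v_i$ be the $i$th column of $\mathbf V$, let $\beta=\beta(\mathbf G)$, and define $b_i$ and $r_i\ge0$ by
$$b_i=\mathbf v_i^*\mathbf B\mathbf v_i,\qquad \sigma_ir_i^2=\mathbf v_i^*\mathbf G\mathbf C\mathbf G^*\mathbf v_i .$$
Since $\mathbf v_i^*\mathbf H^*\mathbf C^{-1}\mathbf H\mathbf v_i=1/\sigma_i$, the Cauchy–Schwarz inequality gives
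$$1-|b_i|\le|1-b_i|=|\mathbf v_i^*\mathbf G\mathbf H\mathbf v_i|\le\|\mathbf C^{1/2}\mathbf G^*\mathbf v_i\|\,\|\mathbf C^{-1/2}\mathbf H\mathbf v_i\|=r_i. \tag{10}$$
Now test $\mathbf G$ at the signal $\mathbf x_i=L\mathbf v_i/\sqrt{\lambda_i}\in\mathcal T$. Its bias satisfies
$$\frac{L^2}{\lambda_i}|b_i|^2=|\mathbf v_i^*\mathbf B\mathbf x_i|^2\le\|\mathbf B\mathbf x_i\|^2\le L^2\beta,$$
so (10) yields $r_i\ge1-\sqrt{\beta\lambda_i}$. Feasibility gives
$$\frac{L^2}{\lambda_i}|b_i|^2+\sigma_ir_i^2=\mathbf v_i^*\mathbf M(\mathbf G,\mathbf x_i)\mathbf v_i\le\sigma_i. \tag{11}$$
In particular $r_i\le1$, and so $0\le1-r_i\le|b_i|$ by (10). We may therefore replace $|b_i|$ by $1-r_i$ in the inequality (11), and (9) yields $r_i\ge\alpha_i$. The two bounds together say that $r_i\ge d_i(\beta)$. Consequently,
$$R(\mathbf G)=L^2\beta+\sum_{i=1}^m\sigma_ir_i^2\ge F(\beta)\ge F(\beta_0).$$

*Step 3: $\mathbf G_0$ is feasible and $R(\mathbf G_0)\le F(\beta_0)$.* Write $d_i=d_i(\beta_0)$, so that $\alpha_i\le d_i\le1$ and $(1-d_i)^2\le\beta_0\lambda_i$. For $\mathbf G_0$ we have
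$$\mathbf B=\mathbf V\operatorname{diag}(1-d_i)\mathbf V^*,\qquad \mathbf G_0\mathbf C\mathbf G_0^*=\mathbf V\operatorname{diag}(\sigma_id_i^2)\mathbf V^* .$$
Thus $\mathbf B^*\mathbf B\preceq\beta_0\mathbf T$. This gives $\beta(\mathbf G_0)\le\beta_0$, and hence $R(\mathbf G_0)\le F(\beta_0)$ by (3).

Every $\mathbf x\in\mathcal T$ satisfies $\mathbf x\mathbf x^*\preceq L^2\mathbf T^{-1}$, since $|\mathbf u^*\mathbf x|^2\le(\mathbf u^*\mathbf T^{-1}\mathbf u)(\mathbf x^*\mathbf T\mathbf x)$ for all $\mathbf u$. By (1) and (9),
$$\mathbf M(\mathbf G_0,\mathbf x)\preceq\mathbf V\operatorname{diag}\!\left(\frac{L^2}{\lambda_i}(1-d_i)^2+\sigma_id_i^2\right)\mathbf V^*\preceq\mathbf Q .$$
So $\mathbf G_0$ solves (2), and by Section II-B it is the only solution. ∎

The proof identifies the minimax risk as $F(\beta_0)$ and the worst-case squared bias of $\mathbf G_0$ as $L^2\beta_0$. Since every $d_i<1$, we also have $\mathbf M(\mathbf G_0,\mathbf 0)\prec\mathbf Q$, so the improvement over LS is strict at the origin. Finally, Step 2 uses feasibility only through the $m$ scalar inequalities (11). Thus $\mathbf G_0$ remains optimal in the larger class that they define.

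## IV. Consequences of the Theorem

Throughout this section we keep the assumptions and notation of Theorem 1 and its proof.

### A. A Formula for the Threshold

For general commuting matrices, [6] locates $\beta_0$ by bisection. One sort and two cumulative sums give it exactly.

*Corollary 2:* Order the indices so that $\tau_1\ge\dots\ge\tau_m$. Then
$$\sqrt{\beta_0}=\max_{1\le k\le m}\min\{\tau_k,s_k\},\qquad s_k=\frac{\sum_{i=1}^k\sigma_i\sqrt{\lambda_i}}{L^2+\sum_{i=1}^k\sigma_i\lambda_i}. \tag{12}$$

*Proof:* For $t>0$, the sum in $\mathcal G(t^2)$ has nonnegative terms and runs over the initial segment of indices with $\tau_i\ge t$. Hence $\mathcal G(t^2)\ge0$ exactly when some $k$ satisfies
$$t\le\tau_k\quad\text{and}\quad\sum_{i=1}^k\left(\frac{\sigma_i\sqrt{\lambda_i}}{t}-\sigma_i\lambda_i\right)\ge L^2 .$$
The second condition is $t\le s_k$. Now apply (8). ∎

### B. Relation to the MXTM Estimator

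The MXTM estimator minimizes $R$ with no constraint. The proof of Theorem 1 applies with every $\alpha_i$ replaced by $0$. The bound $r_i\ge0$ is then automatic, and feasibility is neither used nor checked. We recover the known solution [3], [4], which has the form (6) with factors
$$\tilde d_i=\left[1-\sqrt{\zeta_0\lambda_i}\right]_+ .$$
Here $\zeta_0$ is the point at which the modified function (5) changes sign. The next result contains [6, Theorem 6] and shows that the sufficient condition given there is also necessary.

*Corollary 3:* For every $i$, $d_i(\beta_0)\ge\tilde d_i$. The MXMM and MXTM estimators coincide if and only if $\tilde d_i\ge\alpha_i$ for every $i$. In particular, they coincide if $L^2\le\sigma_i\lambda_i$ for every $i$.

*Proof:* Replacing $\alpha_i$ by $0$ only adds nonnegative terms to (5). So $\zeta_0\ge\beta_0$ by (8), which gives the first claim. If $\tilde d_i\ge\alpha_i$ for all $i$, the calculation in Step 3 shows that the unconstrained minimizer is feasible, and it therefore solves (2). The converse follows from $d_i(\beta_0)\ge\alpha_i$. In the last case all $\alpha_i$ vanish. ∎

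### C. The Case $\mathbf T=\mathbf I$

For a spherical constraint, (12) reduces to [6, Corollary 7].

*Corollary 4:* Let $\mathbf T=\mathbf I$ and $\sigma_1\ge\dots\ge\sigma_m$. Put $\gamma_j=L^2/(L^2+\sum_{i\le j}\sigma_i)$, and let $k\le m$ be the largest index with $\gamma_k\ge\alpha_k$. With the convention $\alpha_{m+1}=1$,
$$d_i(\beta_0)=\max\big\{\alpha_i,\ \min\{\gamma_k,\alpha_{k+1}\}\big\}.$$

*Proof:* The index $k$ exists because $\gamma_1>\alpha_1$. The $\alpha_j$ are nondecreasing and the $\gamma_j$ are decreasing. Since $\tau_j=1-\alpha_j$ and $s_j=1-\gamma_j$, (12) reads
$$1-\sqrt{\beta_0}=\min_{1\le j\le m}\max\{\alpha_j,\gamma_j\}.$$
The inner maximum is $\gamma_j$ for $j\le k$ and $\alpha_j$ for $j>k$. Its least value is thus $\min\{\gamma_k,\alpha_{k+1}\}$, and (4) completes the proof. ∎

## V. Example

The function $\mathcal G$ need not have a zero. Take $m=4$, $L^2=3$ and $\mathbf H=\mathbf C=\mathbf T=\mathbf I$, so that $\alpha_i=\tau_i=1/2$. Formula (12) gives $\beta_0=1/4$, where $\mathcal G$ jumps from $1$ to $-3$. The dual approach must select suitable multipliers at such a jump. Here it is a corner of $F$ and needs no separate treatment.

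| Estimator | Estimate | Worst-case total MSE | Worst-case MSE of one component |
|---|---|---|---|
| LS | $\mathbf y$ | $4$ | $1$ |
| MXTM | $3\mathbf y/7$ | $12/7$ | $57/49$ |
| MXMM | $\mathbf y/2$ | $7/4$ | $1$ |

## Appendix: General $\mathbf T$ and $\mathbf Q$

For completeness we prove Theorems 1, 3 and 4 of [6]. Their original proofs are already short, and we follow them in substance. We supply the reduction whose proof is omitted there, and observe that the solution always differs from LS.

*Proposition 1:* In the setting of Section II, the following hold.

1. $\mathbf G$ is feasible if and only if $\mathbf G\mathbf C\mathbf G^*+L^2\mathbf B\mathbf T^{-1}\mathbf B^*\preceq\mathbf Q$. For each $\mathbf W\succ\mathbf 0$, a feasible $\mathbf G\ne\mathbf G_{\rm LS}$ has strictly smaller weighted MSE than LS at some $\mathbf x\in\mathcal T$.
2. Problem (2) has a unique solution $\hat{\mathbf G}$, and $\hat{\mathbf G}\neq\mathbf G_{\rm LS}$. No other $\mathbf G$ satisfies $\mathbf M(\mathbf G,\mathbf x)\preceq\mathbf M(\hat{\mathbf G},\mathbf x)$ throughout $\mathcal T$.
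3. $\hat{\mathbf G}=\mathbf K\mathbf G_{\rm LS}$, where $(\mathbf K,\mathbf X,\beta)$ minimizes $\operatorname{Tr}(\mathbf X)+L^2\beta$ subject to
$$\begin{bmatrix}\beta\mathbf T&(\mathbf I-\mathbf K)^*\\ \mathbf I-\mathbf K&\mathbf I\end{bmatrix}\succeq\mathbf 0,\quad\begin{bmatrix}\mathbf Q-\mathbf X&\mathbf I-\mathbf K\\(\mathbf I-\mathbf K)^*&\mathbf T/L^2\end{bmatrix}\succeq\mathbf 0,\quad\begin{bmatrix}\mathbf X&\mathbf K\\ \mathbf K^*&\mathbf Q^{-1}\end{bmatrix}\succeq\mathbf 0 .$$

The off-diagonal blocks of the first constraint are interchanged in [6, (52)]. The placement above is the one that agrees with [6, (50)].

*Proof:* For any $\mathbf G$, put $\mathbf K=\mathbf G\mathbf H$ and $\mathbf E=\mathbf G-\mathbf K\mathbf G_{\rm LS}$. Then $\mathbf E\mathbf C\mathbf G_{\rm LS}^*=\mathbf E\mathbf H\mathbf Q=\mathbf 0$, which gives the Gauss–Markov decomposition
$$\mathbf G\mathbf C\mathbf G^*=\mathbf K\mathbf Q\mathbf K^*+\mathbf E\mathbf C\mathbf E^*. \tag{13}$$

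*Part 1.* By Cauchy–Schwarz, $\max_{\mathbf x\in\mathcal T}|\mathbf u^*\mathbf B\mathbf x|^2=L^2\mathbf u^*\mathbf B\mathbf T^{-1}\mathbf B^*\mathbf u$ for every $\mathbf u$. This proves the criterion. Suppose that a feasible $\mathbf G$ is nowhere strictly better than LS for some $\mathbf W\succ\mathbf 0$. Then $\mathbf M(\mathbf G,\mathbf x)=\mathbf Q$ on $\mathcal T$, so $\mathbf G\mathbf C\mathbf G^*=\mathbf Q$ and $\mathbf K=\mathbf I$. By (13), $\mathbf E=\mathbf 0$, that is, $\mathbf G=\mathbf G_{\rm LS}$.

*Part 2.* The feasible set is compact and contains $\mathbf G_{\rm LS}$, so a solution exists. It is unique by Section II-B. Any $\mathbf G$ whose MSE matrix is no larger throughout $\mathcal T$ also solves (2), and hence equals $\hat{\mathbf G}$. For $\mathbf G=(1-\varepsilon)\mathbf G_{\rm LS}$ and small $\varepsilon>0$,
$$\mathbf M(\mathbf G,\mathbf x)\preceq\mathbf Q-2\varepsilon\mathbf Q+\varepsilon^2(\mathbf Q+L^2\mathbf T^{-1})\prec\mathbf Q\qquad(\mathbf x\in\mathcal T),$$
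so $\mathbf G_{\rm LS}$ is not optimal.

*Part 3.* Replacing $\mathbf G$ by $\mathbf K\mathbf G_{\rm LS}$ preserves $\mathbf B$ and, by (13), does not increase the MSE matrix. By Part 2, $\hat{\mathbf G}$ has this form.

The Schur complement criterion [11] states that, for Hermitian $\mathbf A$ and $\mathbf Z\succ\mathbf 0$, the matrix $\left[\begin{smallmatrix}\mathbf A&\mathbf Y\\ \mathbf Y^*&\mathbf Z\end{smallmatrix}\right]$ is positive semidefinite exactly when $\mathbf A\succeq\mathbf Y\mathbf Z^{-1}\mathbf Y^*$. With $\mathbf G=\mathbf K\mathbf G_{\rm LS}$, the three constraints thus read
$$\beta\ge\beta(\mathbf G),\qquad\mathbf X+L^2\mathbf B\mathbf T^{-1}\mathbf B^*\preceq\mathbf Q,\qquad\mathbf X\succeq\mathbf G\mathbf C\mathbf G^* .$$
They imply that $\mathbf G$ is feasible and that $R(\mathbf G)\le\operatorname{Tr}(\mathbf X)+L^2\beta$. Conversely, if $\mathbf G$ is feasible, they hold with $\beta=\beta(\mathbf G)$ and $\mathbf X=\mathbf G\mathbf C\mathbf G^*$, and the objective then equals $R(\mathbf G)$. ∎
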